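\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\Tcal}{T_{\mathrm{cal}}}
\newcommand{\Tmv}{T_{\mathrm{mv}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\last}{\operatorname{last}}

\title{The Round Complexity of Threshold-Calibrated\\ and Multivalid Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

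\begin{abstract}
Known algorithms for threshold-calibrated and multivalid coverage in adversarial settings rely on smooth scores. If score densities are bounded by $L$, they either use $\mathrm{poly}(L)$ rounds or condition only on coarse buckets of thresholds. Swap regret for the pinball loss is equivalent to these guarantees under smoothness, but can be minimized without it. How much smoothness does coverage need? We determine, up to a polynomial, the number of rounds required for error $\eps$ at every $L\ge 1/\eps$. It is $(1+(\ln L)/J)^{\Theta(J)}$, where $J=\ln(1/\eps)$ for threshold-calibrated coverage and $J=1/\eps^2$ for multivalid coverage. At any fixed accuracy the dependence on $L$ is therefore polylogarithmic, which is an exponential improvement. In particular, arbitrary $b$-bit scores with random tie-breaking can be handled in $\mathrm{poly}(b)$ rounds. One explicit algorithm attains both bounds, and the matching lower bounds hold for oblivious adversaries. They show that for non-smooth scores, multivalid coverage is exponentially harder than group conditional swap regret.
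\end{abstract}

\section{Introduction}

A conformal predictor turns a non-conformity score $f$ into a prediction set by choosing a threshold $\hat\tau$ and, on features $X$, reporting all labels $Y$ with $f(X,Y)\le\hat\tau$. In the online version of the problem, the score $\tau_t$ of the true label is chosen by an adversary. The learner wants the event $\tau_t\le\hat\tau_t$ to occur on a fraction $q$ of the rounds \citep{gibbs2021}. This requirement alone is weak, since a mixture of empty and full sets satisfies it. \emph{Threshold-calibrated} coverage excludes such behavior by asking for the rate $q$ conditionally on the threshold played. \emph{Multivalid} coverage asks for this within each of $k$ possibly intersecting groups \citep{gupta2022,bastani2022}. \citet{ramalingam2025} showed that, under smoothness conditions, these guarantees are equivalent to swap regret and to group conditional swap regret for the pinball loss.

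Smoothness assumptions run through this literature. The usual form is a bound $L$ on the density of each score. It is regarded as mild, because the learner can enforce it by adding noise of width $1/L$. To our knowledge, however, every existing guarantee that conditions on the threshold itself needs a number of rounds polynomial in $L$. Noise that only breaks ties between $b$-bit scores gives $L=2^b$, so these guarantees start after exponentially many rounds. One can avoid this cost by adding more noise or by grouping thresholds into buckets, but both remedies discard whatever the score says at finer scales (Example~\ref{ex:bucket}). Three questions arise:
\begin{enumerate}
\item Can threshold-calibrated coverage be obtained without a polynomial dependence on $L$? What is the best possible dependence?
\item What is the answer for multivalid coverage? Do $k$ groups cost only a factor logarithmic in $k$, as they do for regret?
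\item When scores are not smooth, is coverage still as easy to obtain as low swap regret?
\end{enumerate}

\subsection{Our Results}

\subsubsection{Coverage and Smoothness}
Let $\Tcal(\eps,L)$ and $\Tmv(\eps,L,k)$ be the numbers of rounds needed to guarantee average threshold-calibration error $\eps$ and average multivalid error $\eps$. Formal definitions are in Section~\ref{sec:def}. Both quantities are governed by the function
\[
\Psi_L(J)=\Big(1+\frac{\ln L}{J}\Big)^{J},
\]
which increases from $1+\ln L$ at $J=1$ to $L$ as $J\to\infty$.

\begin{theorem}\label{thm:main}
For every $q\in(0,1)$ there are $c,C,\eps_0>0$ such that the following hold for all $\eps\le\eps_0$ and $L\ge1/\eps$.
\begin{enumerate}
\item[(i)] $\Psi_L(\ln\frac1\eps)^{c}\le \Tcal(\eps,L)\le \Psi_L(\ln\frac1\eps)^{C}$.
\item[(ii)] $\Tmv(\eps,L,k)\le \Psi_L(\eps^{-2})^{C}+C\eps^{-2}\ln k$ for all $k\ge1$, and $\Tmv(\eps,L,k)\ge\Psi_L(\eps^{-2})^{c}$ for all $k\ge\eps^{-2}\ln L$.
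\item[(iii)] If $L$ is large enough in terms of $\eps$, then
$(\ln L)^{\log_2(1/\eps)-C}\le\Tcal(\eps,L)\le(\ln L)^{\log_2(1/\eps)+C}$.
\end{enumerate}
\end{theorem}

\paragraph{Upper bounds} For fixed $\eps$, both guarantees need only $\mathrm{polylog}(L)$ rounds, apart from the additive term in $\ln k$. Our algorithms work against adaptive adversaries and real-valued groups. They run in polynomial time, and the only feedback they use is whether each set covered its label. The same algorithm gives (i) and (ii).

\paragraph{Lower bounds} The hard instances are oblivious, and their groups are fixed binary functions of time. They show that the exponent of $\ln L$ must grow like $\log(1/\eps)$ without groups and like $1/\eps^2$ with groups.

The constants in our exponents are large, so the theorem identifies what is possible and does not supply a practical method. We also leave open the value of $\Tmv$ for fewer than $\eps^{-2}\ln L$ groups.

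\subsubsection{Coverage and Regret}
Coverage implies low swap regret with no assumptions. Group conditional swap regret can be brought below $\eps T$ in $\mathrm{poly}(1/\eps)\log(2k)$ rounds whatever $L$ is (Section~\ref{sec:regret}). By Theorem~\ref{thm:main}, no algorithm does the same for coverage. Already for noise of width $1/T^2$, multivalid coverage has no polynomial rate.

\begin{corollary}\label{cor:poly}
Fix $q$, let $L=T^2$, and let $C\ln^2T\le k\le T$ for a large enough constant $C$. As $T\to\infty$, the minimax average multivalid error is $\Theta(1/\sqrt{\ln T})$, while average threshold-calibration error $T^{-\Omega(1)}$ is achievable.
\end{corollary}

\subsubsection{Techniques}
We first reduce coverage to a deterministic game on a line (Section~\ref{sec:game}). Playing a threshold that is too high or too low creates a debt, which can be repaid when the scores cross that threshold. A rule for choosing thresholds that are likely to be crossed gives part (iii) (Section~\ref{sec:pivot}).

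The main difficulty is that a group may contain the rounds that create a debt and omit the rounds that repay it. We handle all groups at once by routing each round through a tree of such rules (Section~\ref{sec:tree}). Each node works only to constant accuracy and hands its unpaid debts to its ancestors. The matching lower bound uses increasing scores drawn from a random Cantor-like set (Section~\ref{sec:lower}).

\subsection{Additional Related Work}

Online multivalid coverage is due to \citet{gupta2022} and \citet{bastani2022}, whose guarantees condition on buckets of thresholds. \citet{noarov2023}, \citet{garg2024} and \citet{hu2025} study online multicalibration of quantiles and other elicitable properties under Lipschitz assumptions. \citet{collina2026} find the optimal rate for multicalibration of means, where no smoothness parameter arises. \citet{hu2026} obtain $\tilde O(\sqrt T)$ swap regret for Lipschitz convex losses on an interval. This calibrates quantiles without smoothness when error is measured in loss, whereas we measure it in coverage. \citet{liu2026} and \citet{bharti2026} derive marginal and group conditional coverage from parameter-free online learning, without conditioning on the threshold.

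We borrow several tools from the calibration of binary forecasts. The sign preservation game was introduced by \citet{qiao2021} and extended by \citet{dagan2025}. From the latter paper we take the principle of removing old bias before placing new bias, and also the random sequence used in Theorem~\ref{thm:lbcal}. \citet[Theorem~4]{zou2026} shows that with $n$ cells and between $(\log n)^j$ and $(\log n)^{j+1}$ steps, the fraction of signs preserved tends to $2^{-j}$. A sign rule built from multiplicative weights at several time scales appears in \citep{tarski2026}, and a game with reciprocal weights on the two signs appears in \citep{optimal2026}. Lemma~\ref{lem:pivot} is a counterpart of these results in which the player chooses a location in advance, in place of a sign. We prove it in full, but do not regard its rate or its method as new.

The reduction in Section~\ref{sec:game} follows the pattern of response-based approachability \citep{bernstein2015} and uses the two-point randomization of \citet{foster1999}. \citet{zhang2026} uses a related correction layer for binary forecasts. Averaging over the levels of a tree is familiar from swap regret \citep{dagan2024,peng2024} and high-dimensional calibration \citep{peng2025}. Our telescoping of squared error is the usual potential argument for multicalibration \citep{hebert2018}.

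\section{Definitions}\label{sec:def}

Fix a target rate $q\in(0,1)$, and write $[n]=\{1,\dots,n\}$. Features and labels enter only through group memberships and scores. In each round $t=1,\dots,T$:
\begin{enumerate}
\item The adversary, who knows the past, chooses $g_t\in[0,1]^k$ and a distribution on $[0,1]$ with density at most $L$.
\item The learner sees $g_t$ and chooses a threshold $\hat\tau_t\in[0,1]$, possibly at random.
\item The score $\tau_t$ is drawn from the adversary's distribution, independently of the learner's choice, and is revealed.
\end{enumerate}
We call such an adversary \emph{$L$-smooth}. No lower bound on densities is assumed. An arbitrary sequence of scores in $\{0,\dots,2^b-1\}$ fits this model with $L=2^b$: add a uniform number from $[0,1)$ to each score and rescale. This preserves the order of distinct scores.

\subsection{Coverage}
The \emph{residual} of round $t$ is $r_t=\one[\tau_t\le\hat\tau_t]-q$. We set $g_{t,0}=1$, so that group $0$ contains every round.

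\begin{definition}[Coverage errors]
For $0\le i\le k$ let
\[
\Err_T(i)=\sum_{v}\Big|\sum_{t\le T:\ \hat\tau_t=v}g_{t,i}\,r_t\Big|,
\]
where $v$ ranges over the thresholds played. The \emph{threshold-calibration error} is $\Cal_T=\Err_T(0)$. The \emph{multivalid error} is $\MV_T=\max_{i\in[k]}\Err_T(i)$.
\end{definition}

These are the conditional coverage errors of \citet{ramalingam2025}, with each level set weighted by its size. Some weighting is needed, as a threshold that is played once has coverage $0$ or $1$.

\begin{definition}[Round complexity]
$\Tcal(\eps,L)$ is the least $T\ge1$ for which some learner has $\E\,\Cal_T\le\eps T$ against every $L$-smooth adversary. $\Tmv(\eps,L,k)$ is defined in the same way from $\MV_T$. The learner knows all parameters.
\end{definition}

Our upper bounds in fact give error $\eps T$ at every horizon $T$ beyond the stated one.

\subsection{Regret}\label{sec:regret}
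The pinball loss is $p_q(v,\tau)=(v-\tau)(\one[\tau\le v]-q)$. The swap regret on group $i$ is
\[
\sup_{\phi:[0,1]\to[0,1]}\ \sum_{t\le T}g_{t,i}\big(p_q(\hat\tau_t,\tau_t)-p_q(\phi(\hat\tau_t),\tau_t)\big).
\]
Since $r_t$ is a subgradient of $p_q(\cdot,\tau_t)$ at $\hat\tau_t$, each term is at most $g_{t,i}r_t(\hat\tau_t-\phi(\hat\tau_t))$. Hence the swap regret is at most $\Err_T(i)$, and our algorithms have low regret as well as coverage.

The pinball loss is $1$-Lipschitz. Standard algorithms on a grid of $O(1/\eps)$ thresholds therefore achieve swap regret $\eps T$ on all groups in $\mathrm{poly}(1/\eps)\log(2k)$ rounds, for arbitrary scores \citep{blum2007,lee2022}. The next example shows what regret and buckets can miss.

\begin{example}\label{ex:bucket}
Let $L\ge 2$ and let the scores be uniform on $[\frac12,\frac12+\frac1L]$. Play the upper endpoint on $qT$ rounds and the lower endpoint on the rest. The swap regret is at most $T/L$, and a bucket containing both thresholds has coverage exactly $q$. Yet each set is known in advance either to cover or to fail, and $\Cal_T=2q(1-q)T$.
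\end{example}

\section{Coverage Guarantees Through a Marker Game}\label{sec:game}

We will use thresholds $v/N$ with $v\in\{0,\dots,N\}$, for some $N\gg L$. The grid may be much larger than $T$, so the learner can afford to use only a few of its points. The following game isolates the problem of choosing them. It involves neither groups nor randomness. We write $e_v$ for a standard basis vector.

\begin{definition}[Marker game]
A player maintains a growing set $M\subseteq[N]$ of \emph{markers}. In each of at most $T$ \emph{moves}:
\begin{enumerate}
\item The player may declare new markers.
\item An opponent names a \emph{cut} $x\in[N]\setminus M$.
\item The player answers with a vector $h$ supported on $M$, such that $\|h\|_1\le36$ and $h(v)(v-x)\ge0$ for all $v$.
\end{enumerate}
The move is \emph{light} if $\|h\|_1<1$. We refer to the elements of $[N]$ as \emph{cells}.
\end{definition}

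The cut stands for the current quantile, and $h$ stands for the residuals that would result from playing the markers. The player wants the answers to cancel. Algorithm~\ref{alg} turns a deterministic strategy into a learner whose actual residuals track the answers.

\begin{algorithm}[t]
\caption{Coverage from a marker strategy}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a deterministic marker strategy on $[N]$, step size $\eta>0$.
\STATE Set $R_i=0\in\mathbb{R}^{\{0,\dots,N\}}$ for $0\le i\le k$.
\FOR{$t=1,\dots,T$}
\STATE Let $M$ be the markers declared for the strategy's next move. Set $V=M\cup\{0,N\}$ and $h_t=0$.
\STATE Receive $g_t$. Let $\omega$ be the probability vector with $\omega_i\propto\prod_v\cosh(\eta R_i(v))$.
\STATE Set $w_t(v)=\sum_i\omega_i\,g_{t,i}\tanh(\eta R_i(v))$.
\IF{$w_t(0)\ge0$, or $w_t(N)\le0$, or $w_t(v)=0$ for some $v\in V$}
\STATE Let $\hat v_t$ be such a point. \hfill (Case A)
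\ELSIF{some $a,b\in V$ have $w_t(a)<0<w_t(b)$ and $b\le a+1$}
\STATE Let $\hat v_t=a$ with probability $\frac{w_t(b)}{w_t(b)-w_t(a)}$, and $\hat v_t=b$ otherwise. \hfill (Case B)
\ELSE
\STATE Give the strategy the cut $x=1+\max\{v\in V:w_t(v)<0\}$. Let $h_t$ be its answer. \hfill (Case C)
\STATE If the move is light, let $\hat v_t=0$. Otherwise draw $\hat v_t=v$ with probability $|h_t(v)|/\|h_t\|_1$.
\ENDIF
\STATE Predict $\hat\tau_t=\hat v_t/N$, observe $r_t$, and add $g_{t,i}(r_te_{\hat v_t}-h_t)$ to each $R_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
Suppose that in every play the strategy declares at most $S$ markers and makes at most $T_{\rm light}$ light moves. Put $K=S+2+\ln(k+1)$ and $\eta=\sqrt{2K/T}/37$. Against every $L$-smooth adversary, Algorithm~\ref{alg} satisfies
\[
\E\max_{0\le i\le k}\Big(\Err_T(i)-\Big\|\sum_t g_{t,i}h_t\Big\|_1\Big)\le\frac{LT}{N}+T_{\rm light}+37\sqrt{2KT}.
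\]
\end{lemma}

\begin{proof}
Let $\delta_t=r_te_{\hat v_t}-h_t$, and let $F$ be the distribution function of $\tau_t$. Note that $|w_t(v)|\le1$. We first show that, given the past and the adversary's choice,
\begin{equation}\label{eq:drift}
\E\langle w_t,\delta_t\rangle\le L/N+\one[\text{round $t$ is a light move}].
\end{equation}

\textbf{Case A.} The left side is $w_t(\hat v_t)(F(\hat v_t/N)-q)$. This is nonpositive because $F(0)=0$ and $F(1)=1$.

\textbf{Case B.} The left side equals
\[
\frac{|w_t(a)|\,w_t(b)}{|w_t(a)|+w_t(b)}\,\big(F(b/N)-F(a/N)\big).
\]
This is at most $L/N$, because $F$ is nondecreasing and $L$-Lipschitz and $b\le a+1$.

\textbf{Case C.} As Case A fails, $w_t(0)<0<w_t(N)$ and $w_t$ has no zero in $V$. As Case B fails, every $b\in V$ with $w_t(b)>0$ exceeds $x$. So $x\in[N]\setminus V$ is a legal cut, and $\sign w_t(v)=\sign(v-x)$ on $V$. It follows that $\langle w_t,h_t\rangle=\sum_v|w_t(v)||h_t(v)|\ge0$. This proves \eqref{eq:drift} for a light move. For any other move,
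\[
\E[w_t(\hat v_t)r_t]\le\E|w_t(\hat v_t)|=\langle w_t,h_t\rangle/\|h_t\|_1\le\langle w_t,h_t\rangle .
\]

Now let $\Phi_t$ be the value after round $t$ of
\[
\sum_{i=0}^k\prod_v\cosh(\eta R_i(v))=\sum_{i=0}^k\E_\zeta\, e^{\eta\langle\zeta,R_i\rangle},
\]
where $\zeta$ is a uniform sign vector. The ratio $\Phi_t/\Phi_{t-1}$ is the mean of $e^{\eta g_{t,i}\langle\zeta,\delta_t\rangle}$ under the law on $(i,\zeta)$ proportional to $e^{\eta\langle\zeta,R_i\rangle}$ before round $t$. Under this law, $g_{t,i}\langle\zeta,\delta_t\rangle$ has mean $\langle w_t,\delta_t\rangle$ and lies in $[-37,37]$. By Hoeffding's lemma,
\[
\ln\Phi_t-\ln\Phi_{t-1}\le\eta\langle w_t,\delta_t\rangle+37^2\eta^2/2 .
\]
We have $\Phi_0=k+1$. Each final $R_i$ has at most $S+2$ nonzero entries and $\cosh a\ge e^{|a|}/2$, so $\eta\|R_i\|_1\le\ln\Phi_T+S+2$. Summing over $t$ and using \eqref{eq:drift},
\[
\E\max_i\|R_i\|_1\le LT/N+T_{\rm light}+K/\eta+37^2\eta T/2 .
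\]
The lemma follows because $\Err_T(i)=\|R_i+\sum_tg_{t,i}h_t\|_1$.
\end{proof}

The simplest strategy declares all $N=\lceil 2L/\eps\rceil$ cells at the start, so that Case C never occurs. It recovers the familiar bound
\begin{equation}\label{eq:classical}
\Tmv(\eps,L,k)=O\big(L/\eps^3+\eps^{-2}\ln k\big).
\end{equation}

\section{Threshold-Calibrated Coverage}\label{sec:pivot}

An answer of $+e_v$ can be cancelled only if a later cut falls above $v$, and an answer of $-e_v$ only if a later cut falls below $v$. We therefore look for points that later cuts will straddle.

\begin{definition}[Pivot game]
At step $i=1,2,\dots$ the player names $v_i\in[n]$, and then the opponent names $y_i\in[n]$. After $s'$ steps, a pair $(i,\sigma)\in[s']\times\{+1,-1\}$ is \emph{stranded} if $\sigma(v_i-y_{i'})>0$ for all $i<i'\le s'$.
\end{definition}

\begin{lemma}\label{lem:pivot}
Let $n\ge2$, $j\ge1$ and $s=\lceil32j^2\ln n\rceil^{\,j}$. There is a deterministic rule for the player such that, after any number $s'\le s$ of steps, at most $6\cdot2^{-j}s$ pairs are stranded.
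\end{lemma}

\begin{proof}[Proof Sketch]
At each of $j$ time scales, exponential weights predicts where the current block of steps will end. The prediction sets reciprocal odds on the two sides of every point. The player picks a point where the product of the $j$ odds crosses $1$. Each scale then roughly halves the weight of the surviving pairs. The full proof is in the appendix.
\end{proof}

\begin{theorem}\label{thm:cal}
Let $N\ge2$, $j\ge1$ and $T\ge s=\lceil32j^2\ln N\rceil^{\,j}$. There is a learner such that, against every $L$-smooth adversary,
\[
\E\,\Cal_T\le12\cdot2^{-j}T+LT/N+O(\sqrt{sT}).
\]
\end{theorem}

\begin{proof}
Run the pivot rule with $n=N$, and let $m=\lceil T/s\rceil$. The marker strategy works in phases, and begins phase $i$ by declaring $v_i$. It responds to a cut $x$ as follows.
\begin{itemize}
\item If some ended phase $i$ has an unpaid unit of sign $\sigma$ with $\sigma(v_i-x)<0$, answer $-\sigma e_{v_i}$ and mark that unit as paid.
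\item Otherwise let $i$ be the current phase and $\sigma=\sign(v_i-x)$. Answer $\sigma e_{v_i}$, which creates an unpaid unit of sign $\sigma$ in phase $i$.
\end{itemize}
A phase ends when it has created $m$ units, so $s$ phases suffice. Let $y_i$ be the cut that created the last unit of phase $i$.

Suppose a unit of sign $\sigma$ from phase $i$ is unpaid at the end. Then no later $y_{i'}$ could pay it, and no later $y_{i'}$ equals the marker $v_i$. So $(i,\sigma)$ is stranded. Hence $\|\sum_th_t\|_1\le6\cdot2^{-j}sm\le12\cdot2^{-j}T$. No move is light, and we apply Lemma~\ref{lem:track} with $k=0$.
\end{proof}

\section{Multivalid Coverage}\label{sec:tree}

We now construct a strategy for which $\|\sum_tg_th_t\|_1$ is small for \emph{every} weighting $(g_t)$ of the moves. Moves that borrow and moves that repay are sent to separate copies of the strategy, recursively, and each answer is spread over $\Theta(J)$ levels. A weighting that distinguishes the two kinds of move at some level uses up some of its variance there. This limits its average effect to $O(1/\sqrt J)$.

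Running every level to accuracy $\eps$ would lose a factor $\log(1/\eps)$ in the exponent. We instead run each level to constant accuracy and pass unpaid debts upward. Two counters stop a node from borrowing in a direction that its ancestors may not repay. We also let each node resolve only $\log n=(\log N)/J$ bits of the cut.

\subsection{The Strategy}

Fix integers $J\ge1$ and $n\ge2$. Let $s$ be given by Lemma~\ref{lem:pivot} with $j=43$, so that at most $2^{-40}s$ pairs are stranded. Put
\[
N=n^J,\qquad H=18J,\qquad S=(50s)^H=(\log_2 2n)^{O(J)},
\]
and assume $T\ge S$. For $0\le\ell\le H$ let $m_\ell=(10s)^{H-\ell}\lceil T/(10s)^H\rceil$. Then $T\le m_0\le2T$.

\paragraph{Routing.}
Every move travels from the root of a tree to a leaf at depth $H$. A node $\nu$ at depth $\ell$ receives at most $m_\ell$ moves, and we identify it with the set of moves it has received. It has a \emph{domain}, an interval of cells that contains the cuts of these moves and whose size is a power of $n$. The root has domain $[N]$.

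Consider a node $\nu$ at depth $\ell<H$, and write $m=m_\ell/s=10m_{\ell+1}$. The node splits its domain into $n$ equal consecutive \emph{parts} and runs its own copy of the pivot rule, one step per phase. When phase $i$ begins, the rule names a part $v_i$. The first cell $z_i^+$ and the last cell $z_i^-$ of this part are declared as markers.

The phase has five \emph{classes} of moves: the borrowing classes $A_i^+,A_i^-$, the repaying classes $P_i^+,P_i^-$, and the zooming class $Z_i$. A move with cut $x$ joins one class:
\begin{enumerate}
\item If some ended phase $i$ and sign $\sigma$ satisfy $\sigma(z_i^\sigma-x)<0$ and $|P_i^\sigma|<m$, the move joins the first such $P_i^\sigma$.
\item Otherwise let $i$ be the current phase. The move joins $A_i^+$ if $x<z_i^+$, joins $A_i^-$ if $x>z_i^-$, and joins $Z_i$ if $z_i^+<x<z_i^-$.
\end{enumerate}
Phase $i$ ends when $|A_i^+|+|A_i^-|+|Z_i|=m$. Let $y_i$ be the part containing the cut of the latest move in these three classes. When the phase ends, $y_i$ is passed to the pivot rule, and phase $i+1$ begins if $i<s$. Since $|\nu|\le sm$, no further phase is needed.

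Each class receives at most $m$ moves. It passes them to ten child nodes of its own, filled in order with $m_{\ell+1}$ moves each. The children of $Z_i$ have the part $v_i$ as their domain. All other children keep the domain of $\nu$. If the parts are single cells, then $Z_i$ stays empty and is given no children.

Children are created, and start their first phase, as soon as the phase they belong to begins. Thus every marker is declared before it is needed. A node has at most $50s$ children and declares at most $2s$ markers, so there are at most $S$ markers in total. Each class has at most one partly filled child, so
\begin{equation}\label{eq:capacity}
m_{\ell+1}\cdot\#\{\text{nonempty children of }\nu\}\le|\nu|+5s\,m_{\ell+1}=|\nu|+m_\ell/2 .
\end{equation}

\paragraph{Counters and anchors.}
Every node and class has two fixed counters $a^+$ and $a^-$. At the root both equal $J$. For a class $X$ of the node $\nu$,
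\[
a^\sigma(X)=\begin{cases}\max\{0,\,a^\sigma(\nu)-37\}&\text{if $X$ is a borrowing class of sign $\sigma$,}\\ a^\sigma(\nu)+1&\text{otherwise.}\end{cases}
\]
A child inherits the counters of its class. A borrowing class $A$ of sign $\sigma$ is \emph{active} if $a^\sigma(A)=0$.

Consider the borrowing classes of sign $\sigma$ on the path from the root to $A$, including $A$, and their markers $z^\sigma$. The \emph{anchor} $\alpha(A)$ is the smallest of these markers if $\sigma=+1$, and the largest if $\sigma=-1$.

\paragraph{Debts and answers.}
At any time between moves we define nonnegative \emph{debt} vectors $D^+$ and $D^-$ from the bottom up. They are zero at the leaves. For a class $X$, the vector $D^\sigma(X)$ is the sum of $D^\sigma$ over its children, plus $|X|e_{\alpha(X)}$ if $X$ is an active borrowing class of sign $\sigma$. For an internal node,
\begin{equation}\label{eq:debt}
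D^\sigma(\nu)=\sum_{X\text{ a class of }\nu}D^\sigma(X)-\sum_i\frac{|P_i^\sigma|}{m}D^\sigma(A_i^\sigma).
\end{equation}
Each class $X$ has a vector
\[
u_X=\begin{cases}\sigma e_{\alpha(X)}&\text{if $X=A_i^\sigma$ is active,}\\ -\sigma D^\sigma(A_i^\sigma)/m&\text{if $X=P_i^\sigma$,}\\0&\text{otherwise.}\end{cases}
\]
The class $P_i^\sigma$ receives moves only after phase $i$ has ended, and from then on $D^\sigma(A_i^\sigma)$ does not change. So $u_X$ is the same for all moves in $X$. The answer to move $t$ is
\[
h_t=\frac1J\sum_{X\ni t}u_X,
\]
where the sum runs over the $H$ classes on its path.

\subsection{Analysis}

\begin{lemma}\label{lem:debt}
At all times, every node $\nu$ at depth $\ell$ satisfies $\|D^\sigma(\nu)\|_1\le2^{-a^\sigma(\nu)}m_\ell$ for both signs. Moreover $\|u_X\|_1\le2$ for every class $X$.
\end{lemma}

\begin{proof}
We use induction from the leaves, where the debts vanish. Fix $\nu$ and $\sigma$, and put $a=a^\sigma(\nu)$.

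First consider the classes other than the $A_i^\sigma$. Their children have counter $a+1$, and empty children have no debt. By \eqref{eq:capacity}, these classes contribute norm at most $2^{-a-1}\cdot\frac32m_\ell=\frac34\,2^{-a}m_\ell$ to \eqref{eq:debt}.

Next consider $A=A_i^\sigma$. Its ten children contribute at most $2^{-a^\sigma(A)}m$. Its own term is at most $m$, and is present only if $a^\sigma(A)=0$. Hence
\[
\|D^\sigma(A)\|_1\le2\cdot2^{-a^\sigma(A)}m\le2^{38-a}m .
\]
The first inequality gives $\|u_{P_i^\sigma}\|_1\le2$, and all other $u_X$ have norm at most $1$.

The class $A_i^\sigma$ enters \eqref{eq:debt} with coefficient $1-|P_i^\sigma|/m\in[0,1]$. Regard the phases that have received a move, including an unfinished one, as the steps of a pivot game. Suppose $(i,\sigma)$ is not stranded, so that $\sigma(v_i-y_{i'})\le0$ for some later phase $i'$. The cut $x$ that defines $y_{i'}$ then has $\sigma(z_i^\sigma-x)\le0$. The inequality is strict because $z_i^\sigma$ was already a marker. That move did not join a repaying class, so $|P_i^\sigma|=m$ and the coefficient is zero.

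Thus at most $2^{-40}s$ of the classes $A_i^\sigma$ contribute. Their total is at most $2^{-40}s\cdot2^{38-a}m=\frac14\,2^{-a}m_\ell$, which completes the induction.
\end{proof}

\begin{lemma}\label{lem:legal}
All answers are legal, and at most $e^{-J}T$ moves are light.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:debt} gives $\|h_t\|_1\le2H/J=36$. We check the sign condition for each $u_X$ on the path of a move with cut $x$.

Let $X$ be a borrowing class of sign $\sigma$. Every borrowing class of that sign on the path has $\sigma(z^\sigma-x)>0$. In particular $\sigma(\alpha(X)-x)>0$, as required.

Let $X=P_i^\sigma$. The vector $D^\sigma(A_i^\sigma)$ is supported on anchors of borrowing classes of sign $\sigma$ at or below $A_i^\sigma$. Each such anchor $v$ has $\sigma(v-z_i^\sigma)\le0$, and the routing rule gives $\sigma(z_i^\sigma-x)<0$. So $\sign(v-x)=-\sigma$, as required.

It follows that the terms of $h_t$ do not cancel each other. Hence a move that passes through at least $J$ active classes is not light. We now count the classes on a path.

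At most $J$ classes are zooming classes, since each divides the size of the domain by $n$. Let $z$ be the number of inactive borrowing classes. The sum $a^++a^-$ starts at $2J$ and stays nonnegative. It falls by $36$ at an inactive borrowing class, and rises by at most $2$ at any other class. So $0\le2J+2(18J-z)-36z$, which gives $z\le J$. A light move therefore passes through fewer than $3J$ non-repaying classes.

At each node, an ended phase has exactly $m$ non-repaying moves and at most $2m$ repaying moves. An unfinished phase has no repaying moves. So at least a third of the node's moves are non-repaying. After the play is over, choose a move uniformly at random and reveal its path one node at a time. Given the current node, the move is uniform in that node, so its next class is non-repaying with probability at least $1/3$. By the Azuma--Hoeffding inequality, the probability of fewer than $3J$ such classes among $18J$ is at most $\exp(-2(3J)^2/(18J))=e^{-J}$.
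\end{proof}

\begin{lemma}\label{lem:cancel}
For every play and all weights $g_t\in[0,1]$ on its moves,
\[
\Big\|\sum_tg_th_t\Big\|_1\le4\cdot2^{-J}T+24\sqrt{\frac TJ\sum_t(1-g_t)^2}.
\]
\end{lemma}

\begin{proof}
All quantities are taken at the end of the play. We attach a reference value $\bar g_\nu$ to each node, starting with $1$ at the root. For a child $\nu'$ of $\nu$, write $m_{\nu'}$ for the value of $m_\ell$ at its depth, and set
\[
\Delta_{\nu'}=\frac1{m_{\nu'}}\sum_{t\in\nu'}(g_t-\bar g_\nu),\qquad \bar g_{\nu'}=\bar g_\nu+\Delta_{\nu'} .
\]
Since $|\nu'|\le m_{\nu'}$,
\[
\sum_{t\in\nu'}(g_t-\bar g_\nu)^2-\sum_{t\in\nu'}(g_t-\bar g_{\nu'})^2=(2m_{\nu'}-|\nu'|)\Delta_{\nu'}^2\ge m_{\nu'}\Delta_{\nu'}^2 .
\]
The left side telescopes when summed over all non-root nodes. Therefore $\sum_{\nu'}m_{\nu'}\Delta_{\nu'}^2\le\sum_t(1-g_t)^2$.

Let $C_\ell$ be $m_\ell$ times the number of nonempty nodes at depth $\ell$. We have $C_0\le2T$, and $C_{\ell+1}\le T+C_\ell/2$ by \eqref{eq:capacity}. So $C_\ell\le2T$ at every depth. Empty nodes have $\Delta_{\nu'}=0$, and the Cauchy--Schwarz inequality gives
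\begin{equation}\label{eq:cs}
\sum_{\nu'}m_{\nu'}|\Delta_{\nu'}|\le\sqrt{2HT\sum_t(1-g_t)^2}=6\sqrt{JT\sum_t(1-g_t)^2}.
\end{equation}

Let $D=D^+-D^-$. Let $G(\nu)$ be the sum of $u_X\sum_{t\in X}g_t$ over the classes $X$ of $\nu$ and of its descendants, so that $G(\mathrm{root})=J\sum_tg_th_t$. For a child $\nu'$, write $u_{\nu'}$ for the vector of its class. By \eqref{eq:debt} and the definition of $u_X$,
\[
D(\nu)=\sum_{\nu'}\big(D(\nu')+|\nu'|\,u_{\nu'}\big),\qquad
G(\nu)=\sum_{\nu'}\Big(G(\nu')+u_{\nu'}\sum_{t\in\nu'}g_t\Big),
\]
where the sums run over the children of $\nu$. Consequently $Y(\nu)=G(\nu)-\bar g_\nu D(\nu)$ satisfies
\[
Y(\nu)=\sum_{\nu'}\Big(Y(\nu')+\Delta_{\nu'}D(\nu')+m_{\nu'}\Delta_{\nu'}u_{\nu'}\Big),
\]
and $Y$ vanishes at the leaves. Lemma~\ref{lem:debt} gives $\|D(\nu')\|_1\le2m_{\nu'}$ and $\|u_{\nu'}\|_1\le2$. Hence $\|Y(\mathrm{root})\|_1$ is at most four times the left side of \eqref{eq:cs}. The same lemma gives $\|D(\mathrm{root})\|_1\le2\cdot2^{-J}m_0\le4\cdot2^{-J}T$. Adding the two bounds and dividing by $J$ proves the claim.
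\end{proof}

Combining these lemmas with the reduction gives both coverage guarantees at once.

\begin{theorem}\label{thm:tree}
Let $J\ge1$, $n\ge2$ and $T\ge S$, where $S=(\log_22n)^{O(J)}$ is as above. Against every $L$-smooth adversary with $k$ groups, Algorithm~\ref{alg} run with this strategy satisfies
\[
\frac{\E\,\Cal_T}{T}\le5\cdot2^{-J}+\xi,\qquad\frac{\E\,\MV_T}{T}\le\frac{27}{\sqrt J}+\xi,\qquad\text{where }\ \xi=\frac L{n^J}+O\bigg(\sqrt{\frac{S+\ln(k+1)}{T}}\bigg).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:track} with $T_{\rm light}=e^{-J}T$. Lemma~\ref{lem:cancel} holds for every play and every weighting, so it applies to each group on the Case C rounds. Its second term vanishes for group $0$, and is at most $24T/\sqrt J$ for the other groups. Finally, $5\cdot2^{-J}\le3/\sqrt J$.
\end{proof}

Each round takes $\mathrm{poly}(S,k,\log N)$ real arithmetic operations, and $S\le T$. Indeed, the tree has $O(S)$ nodes, and all vectors have at most $S+2$ nonzero entries. The exponential weights inside a pivot rule are piecewise constant on $[n]$ with $O(s)$ pieces, and each pivot is found by binary search.

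\section{Lower Bounds}\label{sec:lower}

Fix integers $d,j\ge1$. List the strings in $\{0,1\}^d$ that have at most $j$ zeros in lexicographic order, as $w_1,\dots,w_{T_0}$. Here $T_0=\binom d{\le j}=\sum_{i\le j}\binom di$. We write $p\preceq w$ when $p$ is a prefix of $w$.

We assign a random interval $I_p$ to each binary string $p$ of length at most $d$, starting from $I_\emptyset=[0,1)$. Split $I_p$ into three half-open thirds. A fixed one of them is $I_{p0}$, and an independent fair coin $\xi_p$ selects $I_{p1}$ from the other two. The adversary draws $\tau_t$ uniformly from $I_{w_t}$. This adversary is oblivious and $3^d$-smooth. We use two versions:
\begin{itemize}
\item In the \emph{central} version, $I_{p0}$ is the middle third. This is essentially the construction of \citet{dagan2025}.
\item In the \emph{increasing} version, $I_{p0}$ is the left third. Then $\tau_1<\tau_2<\dots<\tau_{T_0}$.
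\end{itemize}

Let $\mathcal F_t$ be generated by the learner's random seed, the scores $\tau_1,\dots,\tau_t$, and the coins $\xi_p$ such that $p1\preceq w_u$ for some $u\le t$. Our groups will be deterministic, so $\mathcal F_t$ determines the transcript through round $t$. It also determines $I_p$ for all $p\preceq w_t$. If $p0\preceq w_t$, then every string that starts with $p1$ comes after $w_t$. Hence
\begin{equation}\label{eq:fresh}
\text{the at most $j$ coins $\{\xi_p:p0\preceq w_t\}$ are jointly independent of $\mathcal F_t$.}
\end{equation}

\subsection{Threshold-Calibrated Coverage}

\begin{theorem}\label{thm:lbcal}
For $T\le\binom d{\le j}$, every learner facing the central adversary has
\[
\E\,\Cal_T\ge2^{-j-1}\min\{q,1-q\}\,T .
\]
\end{theorem}

\begin{proof}
Let $b_t(v)=\sum_{u\le t:\hat\tau_u=v}r_u$ and $\sigma_t=\sign r_t$. Define
\[
\gamma_t=\big(\sigma_tb_t(\hat\tau_t)\big)_+-\big(\sigma_tb_{t-1}(\hat\tau_t)\big)_+\ge0 .
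\]
The identity $|a|=2a_+-a$ gives $|b_t(\hat\tau_t)|-|b_{t-1}(\hat\tau_t)|=2\gamma_t-|r_t|$. Summing over $t$,
\[
2\sum_t\gamma_t=\Cal_T+\sum_t|r_t|\ge\min\{q,1-q\}\,T .
\]

Call round $t$ \emph{final} if $\one[\tau_u\le\hat\tau_t]$ is the same for all $t\le u\le T$. Among the rounds that play a given value $v$, the final ones form a suffix and share one sign. Their $\gamma_t$ therefore telescope to at most $|b_T(v)|$. So $\Cal_T\ge\sum_{t\text{ final}}\gamma_t$.

Every string after $w_t$ starts with $p1$ for some $p0\preceq w_t$. If all the coins in \eqref{eq:fresh} choose the left third, then all later scores are below $\tau_t$. If they all choose the right third, then all later scores are above $\tau_t$. One of these two events, determined by $\sigma_t$, makes round $t$ final. Thus $\Pr[t\text{ is final}\mid\mathcal F_t]\ge2^{-j}$. As $\gamma_t$ is $\mathcal F_t$-measurable, $\E\,\Cal_T\ge2^{-j}\,\E\sum_t\gamma_t$.
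\end{proof}

\subsection{Multivalid Coverage}

In the increasing version, a threshold $v$ covers exactly the rounds up to
\[
\last(v)=\max\{t\le T_0:\tau_t\le v\},
\]
where the maximum of the empty set is $0$. We show that the learner has little control over this time. Let $K_t$ be the set of indices of the strings $p1\cdots1$ with $p\preceq w_t$. Such a string is determined by the number of zeros in $p$. So $1\le|K_t|\le j+1$, and every element of $K_t$ is at least $t$.

\begin{lemma}\label{lem:last}
On the event $\tau_t\le\hat\tau_t$, we have $\Pr[\last(\hat\tau_t)\in K_t\mid\mathcal F_t]\ge1/2$.
\end{lemma}

\begin{proof}
Put $v=\hat\tau_t$. If $v=1$, then $\last(v)=T_0\in K_t$. Otherwise let $p$ be the longest prefix of $w_t$ with $v\in I_p$. The strings that come after all extensions of $p$ have scores to the right of $I_p$, so $v$ covers none of them. There are three cases.

If $p=w_t$, then $\last(v)=t\in K_t$.

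If $p1\preceq w_t$, then $v\notin I_{p1}$ and $v\ge\tau_t\in I_{p1}$. So $v$ lies to the right of $I_{p1}$, and $\last(v)$ is the index of $p1\cdots1$.

If $p0\preceq w_t$, then $v$ lies in the middle or the right third of $I_p$. By \eqref{eq:fresh}, with conditional probability $1/2$ the interval $I_{p1}$ is the other of these two thirds. In that event $\last(v)$ is the index of $p01\cdots1$ or of $p11\cdots1$, respectively. Both belong to $K_t$.
\end{proof}

We now choose groups that detect the event in the lemma. Each group is a majority vote over $K_t$, which has correlation about $1/\sqrt{j+1}$ with each voter.

\begin{theorem}\label{thm:lbmv}
There are $k=2\big\lceil144(d+1)(j+1)/(q(1-q))^2\big\rceil$ binary groups, depending only on $t$, with the following property. For $T\le\binom d{\le j}$, every learner facing the increasing adversary has
\[
\E\,\MV_T\ge\frac{q(1-q)}{21\sqrt{j+1}}\;T .
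\]
\end{theorem}

\begin{proof}
Put $\beta=1/\sqrt{3(j+1)}$, $\delta=\beta q(1-q)/4$, and $k'=k/2=\lceil3(d+1)/\delta^2\rceil$. Draw independent uniform signs $\zeta_i(a)$ for $i\in[k']$ and $0\le a\le T_0$. Let $\chi_i(t)$ be the sign of $\Sigma=\sum_{a\in K_t}\zeta_i(a)$, with ties sent to $+1$.

For $a\notin K_t$ we have $\E[\zeta_i(a)\chi_i(t)]=0$. For $a\in K_t$, symmetry and H\"older's inequality give
\[
\E[\zeta_i(a)\chi_i(t)]=\frac{\E|\Sigma|}{|K_t|}\ge\frac{(\E\Sigma^2)^{3/2}}{|K_t|\,(\E\Sigma^4)^{1/2}}\ge\frac1{\sqrt{3|K_t|}}\ge\beta .
\]
Let $\Gamma(a,t)=\frac1{k'}\sum_i\zeta_i(a)\chi_i(t)$. There are at most $2\cdot4^d$ pairs $(a,t)$. By Hoeffding's inequality, the probability that some $\Gamma(a,t)$ deviates from its mean by more than $\delta$ is at most $4^{d+1}e^{-k'\delta^2/2}<1$. We can therefore fix the signs so that
\[
\Gamma(a,t)\ge\beta-\delta\ \text{ for }a\in K_t,\qquad|\Gamma(a,t)|\le\delta\ \text{ for }a\notin K_t .
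\]
The groups are $(1+\chi_i(t))/2$ and $(1-\chi_i(t))/2$ for $i\in[k']$. They do not depend on the adversary's coins.

Each $\chi_i$ is the difference of two groups, so on every outcome
\[
\sum_{t\le T}\Gamma(\last(\hat\tau_t),t)\,r_t=\frac1{k'}\sum_i\sum_v\zeta_i(\last(v))\sum_{t\le T:\hat\tau_t=v}\chi_i(t)\,r_t\le2\,\MV_T .
\]
Let $U$ count the rounds $t\le T$ with $\last(\hat\tau_t)\in K_t$. Each of them is covered, so it has $r_t=1-q$. The left side is therefore at least $\beta(1-q)U-\delta T$.

Two complementary groups sum to $1$, so at least $qT-2\,\MV_T$ rounds are covered. Lemma~\ref{lem:last} then gives $\E U\ge qT/2-\E\,\MV_T$. Since $\beta(1-q)\le1$, we conclude that
\[
3\,\E\,\MV_T\ge\big(\beta q(1-q)/2-\delta\big)T=\beta q(1-q)T/4 .
\]
The theorem follows because $12\sqrt3<21$.
\end{proof}

Theorem~\ref{thm:main} and Corollary~\ref{cor:poly} now follow by choosing parameters, which we do in the appendix.

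\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
We use the standard guarantee for exponential weights on $n$ experts \citep[Theorem~2.2]{cbl2006}. When it is tuned for $B$ updates with gains in $[0,G]$, its regret on any sequence of at most $B$ such gain vectors is at most $G\sqrt{(B\ln n)/2}$.

Let $B=\lceil32j^2\ln n\rceil$, $\Lambda=B/2+\sqrt{2B\ln n}+2$, and $W_a=2\Lambda^a$. Define $\mu(p)=2(1-p)$ for $p\in[0,\frac12]$ and $\mu(p)=1/(2p)$ for $p\in[\frac12,1]$. Then
\begin{equation}\label{eq:mu}
\tfrac12\le\mu(p)\le2,\qquad p\,\mu(p)\le\tfrac12,\qquad(1-p)/\mu(p)\le\tfrac12 .
\end{equation}

\textbf{The rule.} For $0\le a\le j$, split the $s=B^j$ steps into consecutive \emph{blocks of height $a$}, each with $B^a$ steps. A block of height $a\ge1$ runs its own copy of exponential weights on the experts $\theta\in[n]$. The copy is tuned for $B$ updates with gains in $[0,2W_{a-1}]$, and is updated whenever a sub-block of height $a-1$ is completed. Let $\pi_{i,a}$ be the distribution in force at step $i$ in the block of height $a$ that contains $i$. For half-integers $z$, put
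\[
\lambda_{i,a}(z)=\prod_{a'=1}^a\mu\big(\pi_{i,a'}(\theta<z)\big).
\]
The function $\lambda_{i,j}$ is nonincreasing, with $\lambda_{i,j}(\frac12)=2^j$ and $\lambda_{i,j}(n+\frac12)=2^{-j}$. The rule picks the least $v_i\in[n]$ with $\lambda_{i,j}(v_i+\frac12)\le1$, so that also $\lambda_{i,j}(v_i-\frac12)\ge1$.

Give the pair $(i,\sigma)$ the weights $\rho_a(i,\sigma)=\lambda_{i,a}(v_i-\sigma/2)^\sigma$. Then $\rho_0=1$ and $\rho_j\ge1$.

For a block $Q$ of height $a$, let $\mathcal S(Q)$ consist of the pairs $(i,\sigma)$, with $i\in Q$ a played step, such that $\sigma(v_i-y_{i'})>0$ for all later played steps $i'\in Q$. Let $W(Q)=\sum_{\mathcal S(Q)}\rho_a(i,\sigma)$. When a sub-block $Q'$ of $Q$ is completed, expert $\theta$ gains
\[
G_{Q'}(\theta)=\sum_{(i,\sigma)\in\mathcal S(Q')}\rho_a(i,\sigma)\,\one[\sigma(v_i-\theta)>0].
\]

\textbf{The bound.} We show by induction on $a$ that $W(Q)\le W_a$ for every block $Q$ of height $a$, complete or not. A block of height $0$ has at most two pairs, each of weight $1$.

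Let $a\ge1$. We have $\rho_a(i,\sigma)=\mu(p)^\sigma\rho_{a-1}(i,\sigma)$, where $p=\pi_{i,a}(\theta<v_i-\sigma/2)$. Under $\pi_{i,a}$, the event $\sigma(v_i-\theta)>0$ has probability $p$ if $\sigma=+1$, and probability $1-p$ if $\sigma=-1$. The distribution $\pi=\pi_{i,a}$ is the same for all $i\in Q'$. So \eqref{eq:mu} and the induction hypothesis give
\[
0\le G_{Q'}(\theta)\le2W_{a-1},\qquad \E_{\theta\sim\pi}\,G_{Q'}(\theta)\le W_{a-1}/2 .
\]
Let $\theta^*$ be the opponent's choice at the last played step of $Q$. The sub-block containing that step contributes at most $2W_{a-1}$ to $W(Q)$. Each earlier sub-block $Q'$ contributes at most $G_{Q'}(\theta^*)$. The regret bound, applied to the earlier sub-blocks, yields
\[
W(Q)\le\big(B/2+\sqrt{2B\ln n}+2\big)W_{a-1}=W_a .
\]

The stranded pairs are exactly $\mathcal S(Q)$ for the block $Q$ of height $j$, and each has $\rho_j\ge1$. So there are at most $W_j$ of them. Our choice of $B$ gives $\sqrt{8(\ln n)/B}\le\frac1{2j}$ and $4/B\le\frac1{2j}$. Hence $\Lambda\le\frac B2(1+\frac1j)$ and $W_j\le2e\cdot2^{-j}s\le6\cdot2^{-j}s$.
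\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J_*=\ln(1/\eps)$ in part (i) and $J_*=\eps^{-2}$ in part (ii), and write $\Psi=\Psi_L(J_*)$. The function $\psi(a,b)=a\ln(1+b/a)$ is increasing in both arguments and homogeneous of degree one, and $\ln\Psi=\psi(J_*,\ln L)$. Both arguments are at least $\ln(1/\eps)$, so $\Psi\ge\eps^{-\ln2}$. Thus constants and fixed powers of $1/\eps$ are $\Psi^{O(1)}$.

\textbf{Upper bounds in (i) and (ii).} Suppose first that $J_*>\ln L$, which can happen only in (ii). Then $\Psi\ge L^{\ln2}$, and \eqref{eq:classical} suffices.

Now suppose that $J_*\le\ln L$. Take the least integer $J$ with $5\cdot2^{-J}\le\eps/3$ in (i), or with $27/\sqrt J\le\eps/3$ in (ii). Then $J=\Theta(J_*)$. Let $n=\lceil(3L/\eps)^{1/J}\rceil$, so that $L/n^J\le\eps/3$. Since $L\ge1/\eps$, we have $\log_22n=O(1+(\ln L)/J_*)$. As $1+(\ln L)/J_*\ge2$, this gives $S=\Psi^{O(1)}$. By Theorem~\ref{thm:tree}, the expected error is at most $\eps T$ once $T$ exceeds a constant times $\eps^{-2}(S+\ln(k+1))$. In (i) we take $k=0$.

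\textbf{Lower bounds in (i) and (ii).} Let $d=\lfloor\log_3L\rfloor$. In (i), let $j$ be the largest integer with $2^{-j-1}\min\{q,1-q\}>\eps$. In (ii), let $j$ be the largest integer with $q(1-q)/(21\sqrt{j+1})>\eps$. For small $\eps_0$ we have $d,j\ge1$, and also $j\ge c'J_*$ and $d\ge c'\ln L$ for some $c'=c'(q)>0$.

In (ii), Theorem~\ref{thm:lbmv} uses at most $\frac23(d+1)\eps^{-2}+2\le\eps^{-2}\ln L$ groups, and any further groups can be left empty. Theorems~\ref{thm:lbcal} and~\ref{thm:lbmv} thus show that the round complexity exceeds $\binom d{\le j}$.

If $j\le d$, then $\binom d{\le j}\ge\max\{2^j,(d/j)^j\}\ge(2d/j)^{j/2}\ge(1+d/j)^{j/2}$. If $j>d$, then $\binom d{\le j}=2^d\ge e^{d/2}\ge(1+d/j)^{j/2}$. In both cases
\[
\ln\binom d{\le j}\ge\tfrac12\psi(j,d)\ge\tfrac{c'}2\ln\Psi .
\]

\textbf{Part (iii).} Apply Theorem~\ref{thm:cal} with $j=\lceil\log_2(36/\eps)\rceil$ and $N=\lceil3L/\eps\rceil$. This gives $\Tcal=O(s/\eps^2)\le(\ln L)^{j+1}$ for large $L$. For the lower bound, take the value of $j$ used in the lower bound of (i), which is $\log_2(1/\eps)-O_q(1)$. Then $\Tcal>\binom dj\ge(\ln L)^{j-1}$ for large $L$.
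\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Apply Theorem~\ref{thm:tree} with $J=\lfloor\gamma\ln T\rfloor$ and $n=\lceil T^{3/J}\rceil$, for a small constant $\gamma\in(0,1)$. For large $T$ we have $\log_22n\le10/\gamma$. So $S\le T^{O(\gamma\ln(10/\gamma))}\le\sqrt T$ if $\gamma$ is small enough. Also $L/n^J\le1/T$, and hence $\xi=O(T^{-1/4})$. This gives both upper bounds.

For the lower bound, apply Theorem~\ref{thm:lbmv} with $d=\lfloor\log_3T^2\rfloor$ and $j=d$. For large $T$ we have $\binom d{\le j}=2^d\ge T$. The theorem uses $O_q(\ln^2T)$ groups and gives $\E\,\MV_T=\Omega_q(T/\sqrt{\ln T})$.
\end{proof}

\end{document}
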